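\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\ep}{\varepsilon}
\newcommand{\dt}{\Delta t}
\newcommand{\dx}{\Delta x}

\title[Destabilization of boundary feedback control by viscosity]{Destabilization of Multi-Dimensional Boundary Feedback Control by Physical and Numerical Viscosity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 65M12, 35L50; Secondary: 93D15.}
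\keywords{Boundary feedback control, multi-dimensional transport, numerical viscosity, dimensional splitting, corner instability.}

\begin{document}

\begin{abstract}
Transport with constant velocity in a box is exponentially stable if the weighted energy supplied at the inflow boundary does not exceed the energy leaving at the outflow boundary. We study whether this criterion survives discretization by split 3--point schemes with Dirichlet inflow and constant extrapolation at the outflow. In two dimensions, all controls with a fixed gain below one give mesh--uniform decay, for every such gain, if and only if the numerical viscosity is at most that of the upwind scheme in both directions. In any dimension $d\ge2$, any larger viscosity admits a strictly dissipative, mesh--independent linear feedback under which solutions grow like $\exp(ct/\dt)$ along a sequence of meshes. For $d\ge 3$ the same happens for the Lax--Wendroff scheme, unless all Courant numbers equal one. With physical viscosity of any size and a Neumann outflow condition, a strictly dissipative feedback can produce arbitrarily large growth rates.
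\end{abstract}

\maketitle

\section{Introduction}

Boundary feedback laws for hyperbolic equations are commonly designed by means of exponentially weighted $L^2$--norms, see the monograph \cite{BC} for the one--dimensional theory. Herty and Thein \cite{HT} carried this method over to diagonal systems in several dimensions. Their only condition on the control is an \emph{integral} inequality: the weighted energy flux through the whole inflow boundary must not exceed the flux through the whole outflow boundary.

Discrete Lyapunov functions for one--dimensional problems have been constructed in \cite{BH,GS}, and the role of artificial viscosity is discussed in \cite{BW}. In several dimensions, Yang and Yong \cite{YY} treat an upwind discretization of discrete--velocity models. Herty, Hinzmann, M\"uller and Thein \cite{HHMT} consider the full family of split 3--point schemes on a box, together with the viscous equation. They bound the Lyapunov function by the continuous decay plus a residual, and they observe in simulations that more viscosity gives faster decay. Their estimates \cite[Lemma~2.5, Theorem~2.7]{HHMT} need a \emph{pointwise} condition, which compares each inflow point with the opposite outflow point. Their two--dimensional simulations, however, use a control obtained from the integral condition.

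The present paper determines how far these estimates can be extended to the integral condition. We work with the scalar equation, the schemes and the numerical boundary conditions of \cite{HHMT}. Let $\nu_k$ be the Courant number and $q_k\in[\nu_k^2,1]$ the numerical viscosity coefficient in direction $k$, so that $q_k=\nu_k$ is the upwind scheme. If $d\ge2$ and $q_k>\nu_k$ for one $k$, a strictly dissipative feedback can multiply the solution by a fixed factor larger than one in every time step, on arbitrarily fine meshes (Theorem~\ref{thm:growth}). For $d=2$ this is the only obstruction. If $q_k\le\nu_k$ in both directions, every strictly dissipative control gives decay at the continuous rate on fine meshes, without a residual (Theorem~\ref{thm:decay}). For $d\ge3$ a second instability, located at a vertex, also rules out the Lax--Wendroff scheme with a Courant number below one. The viscous problem can even become ill--posed (Theorem~\ref{thm:visc}).

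Destabilization by viscosity is known in other settings. Bastin, Coron and Hayat \cite{BCH} give a one--dimensional example with a delayed feedback. Gu\`es, M\'etivier, Williams and Zumbrun \cite[Sect.~6.3]{GMWZ} give a system with unstable viscous boundary conditions whose inviscid limit is strictly dissipative. Nonlocal boundary conditions can prevent an elliptic operator from generating a Feller semigroup \cite{Gu}. Corners are a classical source of instability for hyperbolic systems \cite{Os}, and numerical corner conditions for the Lax--Wendroff scheme are studied in \cite{BeC}. Growth caused by two numerical boundaries on an interval is exhibited in \cite{BCF}. To our knowledge, neither the instabilities constructed below nor the threshold $q_k=\nu_k$ have been described before.

\section{Description of the Problem}

Let $d\ge2$, $\Omega=\prod_{k=1}^d(0,\ell_k)$ and $a_1,\dots,a_d>0$. Negative velocities are covered by reflecting coordinates. The inflow boundary $\Gamma^-$ consists of the faces $\Gamma_k^-=\{x_k=0\}$, and the outflow boundary $\Gamma^+$ of the faces $\Gamma_k^+=\{x_k=\ell_k\}$.

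\begin{problem}[Scalar IBVP]
Given initial data and a control $u$, find $w$ with
\begin{equation}\label{eq:ibvp}
\partial_tw+\sum_{k=1}^da_k\partial_{x_k}w=0\quad\text{in }\Omega,\qquad w=u\quad\text{on }\Gamma^-.
\end{equation}
\end{problem}

For $C_L>0$ we use the weight and the Lyapunov function of \cite{HHMT},
\[
\mE(x)=\exp\Big(-\frac{C_L}{d}\sum_{k=1}^d\frac{x_k}{a_k}\Big),\qquad L(t)=\int_\Omega w^2\mE\,dx .
\]
Let $H_\pm$ be the space $L^2(\Gamma^\pm)$ with the norm $\|v\|_\pm^2=\sum_ka_k\int_{\Gamma_k^\pm}v^2\mE$. Integration by parts gives
\begin{equation}\label{eq:energy}
\frac{d}{dt}L=-C_LL+\|u\|_-^2-\|w\|_+^2 .
\end{equation}
Hence $L(t)\le e^{-C_Lt}L(0)$ whenever
\begin{equation}\label{eq:cond}
\|u(t)\|_-\le\theta\,\|w(t)\|_+
\end{equation}
holds with a \emph{gain} $\theta\le1$. This is the scalar case of \cite[Theorem~2.1]{HT}. We call the control \emph{strictly dissipative} if $\theta<1$.

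A \emph{linear feedback} is a law $u=K(w|_{\Gamma^+})$ with a bounded linear operator $K:H_+\to H_-$. By \eqref{eq:energy}, the map from $u$ to $w|_{\Gamma^+}$ is nonexpansive in $L^2(e^{C_Lt}dt)$. For $\|K\|<1$ the contraction principle therefore gives, for all initial data in $L^2$, a unique closed--loop solution with square integrable traces. It satisfies $L(t)\le e^{-C_Lt}L(0)$.

Our growing solutions will concentrate near an edge or a vertex. The next lemma lets one feedback produce infinitely many of them.

\begin{lemma}\label{la:K}
Let $0<\theta_0<\theta$. For each $i\in\N$ let $(U_{i,m},Y_{i,m})_{m\in\N}$ be a sequence in $H_-\times H_+$ that converges weakly to zero, with $\|Y_{i,m}\|_+=1$ and $\|U_{i,m}\|_-\le\theta_0$. Assume that all $Y_{i,m}$ vanish outside one face $\Gamma_l^+$. Then there are indices $m_1<m_2<\dots$ and a linear operator $K$ with $\|K\|\le\theta$ such that $KY_{i,m_i}=U_{i,m_i}$ for all $i$, and $Kv$ depends only on $v|_{\Gamma_l^+}$.
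\end{lemma}

\begin{proof}
Take $\gamma\in(0,1)$ with $\theta_0^2+\gamma\le\theta^2(1-\gamma)$. By weak convergence we can choose the $m_i$ inductively such that $U_i=U_{i,m_i}$ and $Y_i=Y_{i,m_i}$ satisfy $\sum_{i\ne j}(|\langle U_i,U_j\rangle|+|\langle Y_i,Y_j\rangle|)\le\gamma$. For finite sums we obtain
\[
\Big\|\sum c_iU_i\Big\|_-^2\le(\theta_0^2+\gamma)\sum c_i^2\le\theta^2\Big\|\sum c_iY_i\Big\|_+^2 .
\]
Define $K$ by $KY_i=U_i$ on the closed span of the $Y_i$, and by zero on its orthogonal complement.
\end{proof}

\subsection{The problem with viscosity}

We first consider the viscous problem of \cite[Sect.~2.1]{HHMT} with homogeneous Neumann data.

\begin{problem}[Scalar IBVP with viscosity]
Given $\bar q>0$, initial data and a control $u$, find $w$ with
\begin{equation}\label{eq:visc}
\partial_tw+\sum_{k=1}^da_k\partial_{x_k}w=\bar q\,\Delta w\quad\text{in }\Omega,\qquad w=u\quad\text{on }\Gamma^-,\qquad\partial_{\mathbf n}w=0\quad\text{on }\Gamma^+.
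\end{equation}
\end{problem}

\begin{theorem}[Ill--posedness for every viscosity]\label{thm:visc}
Let $d\ge2$, let $S\subset(0,\infty)$ be countable, and let
\[
\theta^2>\frac12\,\frac{\min_ka_k}{\max_ka_k}.
\]
Then there is a linear feedback $K$ with $\|K\|\le\theta$ and the following property. For every $\bar q\in S$ and every $\lambda\in\N$, problem \eqref{eq:visc} with $u=K(w|_{\Gamma^+})$ has a nonzero solution $w=e^{\lambda t}W(x)$ with $W\in C^\infty(\overline\Omega)$.
\end{theorem}

Any $\theta\in(1/\sqrt2,1)$ is allowed here. Thus, under \eqref{eq:cond}, the ratio $L(t)/L(0)$ is unbounded for each $t>0$ and each $\bar q>0$.

\begin{proof}
Choose $k\ne l$ with $\theta^2>a_k/(2a_l)$. Hilbert's inequality states that
\[
h(\chi):=\int_0^\infty\!\!\int_0^\infty\frac{\chi(\omega)\chi(\omega')}{\omega+\omega'}\,d\omega\,d\omega'\le\pi\|\chi\|_{L^2}^2 ,
\]
and that the constant $\pi$ is optimal \cite[Chap.~IX]{HLP}. Hence there are a real $\chi\in C_c^\infty(0,\infty)$ and $\theta_0\in(0,\theta)$ with
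\begin{equation}\label{eq:chi}
a_k\frac\pi2\|\chi\|_{L^2}^2<\theta_0^2\,a_l\,h(\chi).
\end{equation}

Fix $\bar q$ and $\lambda$. Write $x=x_k$, $y=\ell_l-x_l$ and $c_i=a_i/(2\bar q)$. For $\omega>0$ put $\sigma=(\omega^2+c_k^2+c_l^2+\lambda/\bar q)^{1/2}$ and
\[
\Phi_\omega(x)=e^{c_kx}\Big(e^{-\sigma x}+\frac{\sigma-c_k}{\sigma+c_k}e^{-\sigma(2\ell_k-x)}\Big),\qquad
\Psi_\omega(y)=e^{-c_ly}\Big(\cos\omega y+\frac{c_l}{\omega}\sin\omega y\Big).
\]
These functions satisfy
\[
\Phi_\omega''-2c_k\Phi_\omega'=(\sigma^2-c_k^2)\Phi_\omega,\qquad\Psi_\omega''+2c_l\Psi_\omega'=-(\omega^2+c_l^2)\Psi_\omega,\qquad\Phi_\omega'(\ell_k)=\Psi_\omega'(0)=0 .
\]
For $0<\delta\le1$ define the smooth function
\[
W_\delta(x,y)=\int_0^\infty\chi(\omega)\,\Phi_{\omega/\delta}(x)\,\Psi_{\omega/\delta}(y)\,d\omega ,
\]
which is constant in the other coordinates. Then $e^{\lambda t}W_\delta$ solves \eqref{eq:visc}, with its own inflow trace as control.

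Let $\omega_0=\min\operatorname{supp}\chi$. On the support of $\chi$, the function $\omega\mapsto\Phi_{\omega/\delta}(x)$ and its derivative are bounded by $Ce^{-\omega_0x/(2\delta)}$, with $C$ independent of $\delta$. A direct estimate and one integration by parts in $\omega$ give
\begin{equation}\label{eq:Wbound}
|W_\delta(x,y)|\le Ce^{-\omega_0x/(2\delta)}(1+y/\delta)^{-1}.
\end{equation}
Moreover, $W_\delta(\delta x,\delta y)\to\int\chi(\omega)e^{-\omega x}\cos(\omega y)\,d\omega$ pointwise as $\delta\to0$.

By \eqref{eq:Wbound}, the inflow faces other than $\Gamma_k^-$ contribute $O(\delta^2)$ to $\|W_\delta\|_-^2$. Let $\mE_0>0$ be the integral of $\mE$ over the edge $\{x=y=0\}$, or its value at this corner if $d=2$. Dominated convergence and Plancherel's theorem for the cosine transform yield
\[
\delta^{-1}\|W_\delta\|_-^2\to\mE_0\,a_k\frac\pi2\|\chi\|_{L^2}^2,\qquad
\delta^{-1}\|W_\delta\mathbf 1_{\Gamma_l^+}\|_+^2\to\mE_0\,a_l\,h(\chi).
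\]
Divide $W_\delta|_{\Gamma^-}$ and $W_\delta\mathbf 1_{\Gamma_l^+}$ by the norm of the latter. By \eqref{eq:chi}, the first quotient has norm at most $\theta_0$ for small $\delta$. By \eqref{eq:Wbound}, both quotients tend to zero in $L^2$ outside any neighborhood of the edge, so they tend to zero weakly. It remains to apply Lemma~\ref{la:K}, with $i$ enumerating the pairs $(\bar q,\lambda)\in S\times\N$.
\end{proof}

\subsection{The discretized problem}

We use $M_k$ cells of width $\dx_k=\ell_k/M_k$ in direction $k$, the cell volume $|V|=\prod_k\dx_k$ and the times $t_n=n\dt$. The mesh is refined at fixed ratios: $M_1,\dots,M_d$ and $1/\dt$ are fixed multiples of an integer $N\to\infty$. The Courant numbers $\nu_k=a_k\dt/\dx_k$ and the viscosity coefficients $q_k$ do not depend on $N$. They satisfy the $\ell^2$--stability condition
\begin{equation}\label{eq:cfl}
0<\nu_k^2\le q_k\le1 .
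\end{equation}
A time step consists of $d$ sweeps, leading from $w^{n,0}=w^n$ to $w^{n,d}=w^{n+1}$. Sweep $k$ reads
\begin{equation}\label{eq:scheme}
w_j^{n,k}=\alpha_kw_{j-e_k}^{n,k-1}+(1-q_k)w_j^{n,k-1}+\beta_kw_{j+e_k}^{n,k-1},\qquad
\alpha_k=\frac{q_k+\nu_k}2,\quad\beta_k=\frac{q_k-\nu_k}2 ,
\end{equation}
with the ghost values
\begin{equation}\label{eq:bc}
w_j^{n,k-1}=u_j^{n,k}\quad\text{for }j_k=0,\qquad w_j^{n,k-1}=w_{j-e_k}^{n,k-1}=:y_j^{n,k}\quad\text{for }j_k=M_k+1 .
\end{equation}
This is the scheme (18)--(19) of \cite{HHMT}. The values $q_k=\nu_k^2$, $\nu_k$ and $1$ give the Lax--Wendroff, upwind and Lax--Friedrichs schemes. With cell centers $x_j$, the discrete Lyapunov function is $\mL^n=\sum_j(w_j^n)^2\mE(x_j)|V|$.

We regard the controls $u^n=(u^{n,k})_k$ and the outflow values $y^n=(y^{n,k})_k$ as piecewise constant elements of $H_-$ and $H_+$.

\begin{definition}[Discrete gain]\label{def:gain}
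A solution of \eqref{eq:scheme}--\eqref{eq:bc} \emph{has gain $\theta$} if $\|u^n\|_-\le\theta\|y^n\|_+$ for all $n\ge0$.
\end{definition}

A linear feedback is discretized by $u^n=P_NKy^n$, where $P_N$ is the orthogonal projection of $H_-$ onto the piecewise constant functions. Its solutions have gain $\|K\|$.

\begin{theorem}[Growth on fine meshes]\label{thm:growth}
Assume \eqref{eq:cfl} and one of the following conditions:
\begin{itemize}
\item[(A)] $d\ge2$, and $q_k>\nu_k$ for some $k$;
\item[(B)] $d\ge3$, $q_i=\nu_i^2$ for all $i$, and $\nu_k<1$ for some $k$.
\end{itemize}
Then there are $\theta<1$, $z>1$ and $N_0$ such that for every $N\ge N_0$ the scheme has a nonzero solution $w^n=z^nw^0$ with gain $\theta$. In particular,
\begin{equation}\label{eq:blowup}
\mL^n=\exp\Big(\frac{2\ln z}{\dt}\,t_n\Big)\mL^0 .
\end{equation}
Moreover, there is one linear feedback $K$ with $\|K\|\le\theta$ such that these solutions satisfy $u^n=P_NKy^n$ for infinitely many $N$. If $k\ge2$, the solutions can be chosen such that both the gain inequality and $K$ use only the outflow values on $\Gamma_1^+$.
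\end{theorem}

\begin{theorem}[Decay without residual]\label{thm:decay}
Assume \eqref{eq:cfl}. Let either $d=2$ and $q_k\le\nu_k$ for $k=1,2$, or $d\ge2$ and $q_k=\nu_k$ for all $k$. Then for every $\theta<1$ there are $C$ and $N_0$ such that, for $N\ge N_0$, every solution with gain $\theta$ satisfies
\begin{equation}\label{eq:decay}
\mL^n\le C\exp(-C_Lt_n)\,\mL^0\qquad\text{for all }n\ge0 .
\end{equation}
\end{theorem}

The upwind case is the usual discrete Lyapunov computation, cf.~\cite{BH,YY}, and is included for comparison. The two theorems together settle the planar problem.

\begin{corollary}[Sharp threshold in two dimensions]
Let $d=2$ and assume \eqref{eq:cfl}. The conclusion of Theorem~\ref{thm:decay} holds if and only if $q_1\le\nu_1$ and $q_2\le\nu_2$.
\end{corollary}

We add some comments.

\textbf{Monotone schemes.} The scheme is monotone exactly if $q_k\ge\nu_k$ for all $k$. In every dimension $d\ge2$, the upwind scheme is therefore the only monotone member of the family for which \eqref{eq:decay} holds for all gains below one.

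\textbf{Origin of the growth.} The ghost cell at the inflow adds the term $\beta_k(w_0^2-w_1^2)$ to the energy balance of each grid line. For a slowly varying steady solution in the plane, these terms add up to a point source at the corner where an inflow face meets an outflow face. The source has the sign of $q_k-\nu_k$. The dissipation is a two--dimensional Dirichlet integral, which cannot control a point value. The same fact causes bound states for weak attractive potentials in the plane \cite{Si}. Near the corner the energy passes through the feedback loop in a bounded number of steps, which explains the rate $1/\dt$.

\textbf{Measurement of the outflow.} Definition~\ref{def:gain} measures the outflow in the sweep in which it leaves the domain. Condition (26) of \cite{HHMT} is written with the values of $w^n$ instead. Both agree on $\Gamma_1^+$. For $k\ge2$, Theorem~\ref{thm:growth} thus holds with either convention, and its feedback is an explicit function of $w^n$. For $k=1$ the law $u^n=P_NKy^n$ is implicit. The same solutions also obey the explicit law $u^{n+1}=zP_NKy^n$, and the proof gives $z\theta<1$. Theorem~\ref{thm:decay} is proved for the convention of Definition~\ref{def:gain}.

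\textbf{Relation to the estimates with residual.} By \eqref{eq:blowup}, no extension of \cite[Theorem~2.7]{HHMT} to the integral condition can have a residual that stays bounded relative to $\mL^0$ under refinement, if (A) or (B) holds. Our controls couple adjacent faces and concentrate near an edge or a vertex. They do not contradict the results of \cite{HHMT} for the pointwise condition, nor the simulations there with a spatially constant control.

\section{Proof of Theorems \ref{thm:growth} and \ref{thm:decay}}

Sect.~\ref{sec:1d} treats a single sweep on one grid line. The growing solutions are constructed in Sect.~\ref{sec:growth}, and the decay is proved in Sect.~\ref{sec:decay}. Constants $C,c>0$ may change from line to line and do not depend on the mesh.

\subsection{One--dimensional analysis}\label{sec:1d}

We omit the index $k$. Given $w_0,\dots,w_M$ and $w_{M+1}=w_M$, put
\[
w_j^+=\alpha w_{j-1}+(1-q)w_j+\beta w_{j+1},\qquad D_j=w_j-w_{j-1},\qquad E_j=D_{j+1}-D_j .
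\]
Sums and Euclidean norms $|\cdot|$ extend over $j=1,\dots,M$ unless stated otherwise. We have $\alpha-\beta=\nu$ and $\alpha+\beta=q$, and $s:=\beta/\alpha$ satisfies $|s|<1$. Energy identities of the following type are standard, see e.g.~\cite{CL}.

\begin{lemma}
For every $\rho>0$,
\begin{equation}\label{eq:id}
\begin{aligned}
\sum\rho^j(w_j^+)^2={}&\Big(\alpha\rho+1-q+\frac\beta\rho\Big)\sum\rho^jw_j^2+\alpha\rho w_0^2-\beta w_1^2-(\alpha\rho-\beta)\rho^Mw_M^2\\
&-\alpha(1-\nu)\rho D_1^2-\Big(q-\nu^2+\beta(1+\nu)\frac{1-\rho}\rho\Big)\sum_{j\ge2}\rho^jD_j^2+\alpha\beta\sum\rho^jE_j^2 .
\end{aligned}
\end{equation}
In particular, $|w^+|^2-|w|^2=\nu w_0^2-\nu w_M^2+\mD(w)$, where
\begin{equation}\label{eq:defect}
\mD(w)=\beta(w_0^2-w_1^2)-\alpha(1-\nu)D_1^2-(q-\nu^2)\sum_{j\ge2}D_j^2+\alpha\beta\sum E_j^2 .
\end{equation}
\end{lemma}

\begin{proof}
We have $w_j^+=w_j-(\alpha D_j-\beta D_{j+1})$ and $(\alpha D_j-\beta D_{j+1})^2=\nu(\alpha D_j^2-\beta D_{j+1}^2)+\alpha\beta E_j^2$. Therefore
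\[
(w_j^+)^2=\alpha w_{j-1}^2+(1-q)w_j^2+\beta w_{j+1}^2-\alpha(1-\nu)D_j^2-\beta(1+\nu)D_{j+1}^2+\alpha\beta E_j^2 .
\]
Multiply by $\rho^j$, sum, and use $D_{M+1}=0$ and $\alpha(1-\nu)+\beta(1+\nu)=q-\nu^2$.
\end{proof}

The same computation applies to square summable data on a half--line. The boundary terms of the missing end are then absent.

We next describe the modes of one sweep. Let $\phi(r)=\alpha/r+1-q+\beta r$. For $r\ne0$ with $sr\ne1$ put, with $0^0=1$,
\begin{equation}\label{eq:modes}
Y_j(r)=r^j+\frac{1-r}{1-sr}(sr)^{1-j}\quad(j\le1),\qquad X_j(r)=r^MY_{j-M}(r)\quad(0\le j\le M+1).
\end{equation}
The 3--point formula multiplies both $r^j$ and $(sr)^{1-j}$ by $\phi(r)$, and $Y_1=Y_0$. Thus $Y(r)$ and $X(r)$ satisfy the outflow condition at their right end, and a sweep multiplies them by $\phi(r)$.

Since $\phi(1)=1$ and $\phi'(1)=-\nu$, the equation $\phi(r)=z$ has a smooth real solution $r(z)$ near $z=1$, with
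\begin{equation}\label{eq:root}
r(e^t)=\exp\big(-t/\nu+O(t^2)\big).
\end{equation}

The remaining two lemmas concern the case $q\le\nu$. They are used only for Theorem~\ref{thm:decay}.

\begin{lemma}\label{la:weighted}
Let $b:=-\beta\ge0$. There are $\eta_0,C_0,C,c>0$, depending only on $\nu$ and $q$, with the following properties. The function $\zeta(\eta)=1-\nu\eta+C_0\eta^2$ is positive and decreasing on $[0,\eta_0]$. For $\eta\in[0,\eta_0]$, the scaled values $v_j=e^{-\eta j/2}w_j$ and $v_j^+=\zeta(\eta)^{-1/2}e^{-\eta j/2}w_j^+$ satisfy
\begin{align}
|v^+|^2-|v|^2&\le(\nu+C\eta)|v_0|^2-(\nu-C\eta)|v_M|^2+b\big((1+C\eta)|v_1|^2-|v_0|^2\big),\label{eq:W1}\\
|v^+|^2-|v|^2&\le C|v_0|^2-\frac\nu2|v_M|^2-cb|v_1|^2 .\label{eq:W2}
\end{align}
Both estimates also hold for complex data.
\end{lemma}

\begin{proof}
It suffices to consider real data. Use \eqref{eq:id} with $\rho=e^{-\eta}$. The first coefficient is $1-\nu\eta+O(\eta^2)$. If $b=0$, the second line of \eqref{eq:id} is nonpositive, and both estimates follow.

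Let $b>0$, which implies $\nu<1$. The term with $\sum_{j\ge2}\rho^jD_j^2$ is at most $C\eta\sum\rho^jD_j^2$. Summation by parts gives
\begin{equation}\label{eq:sbp}
\sum\rho^jD_j^2=-\rho D_1w_0-\sum\rho^jw_jE_j+(1-\rho)\sum\rho^jw_jD_{j+1}.
\end{equation}
By Young's inequality, this term is therefore at most $\alpha b\sum\rho^jE_j^2+C\eta^2|v|^2+C\eta(v_0^2+v_1^2)$. The first part cancels the last term of \eqref{eq:id}. For large $C_0$ and small $\eta_0$, division by $\zeta(\eta)$ yields
\[
|v^+|^2-|v|^2\le\nu(v_0^2-v_M^2)+b(v_1^2-v_0^2)-\alpha(1-\nu)(v_1-v_0)^2+C\eta(v_0^2+v_1^2+v_M^2).
\]
This implies \eqref{eq:W1}. It also implies \eqref{eq:W2}, because
\begin{equation}\label{eq:gap}
\alpha(1-\nu)-b=\tfrac12\big(q-\nu^2+q(1-\nu)\big)>0 .\qedhere
\end{equation}
\end{proof}

In the scaled variables a sweep reads $v^+=Tv+v_0B$, with a tridiagonal matrix $T$ and a multiple $B$ of $e_1$. Let $\Pi_R$ be the projection onto the first $R$ components, and put
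\[
F_j(\lambda)=\sum_{n\ge0}\lambda^{n+1}(T^nB)_j,\qquad|\lambda|<1 .
\]

\begin{lemma}\label{la:ops}
Let $b\ge0$, and let $\eta=\eta(M)\in[0,\eta_0/2]$ tend to zero as $M\to\infty$. Then $\|T\|\le1$, and
\begin{itemize}
\item[(a)] $|\sum_nc_nT^nB|^2\le C\sum_n|c_n|^2$ for all square summable $(c_n)_{n\ge0}$;
\item[(b)] $\sum_{n\ge0}|(T^nf)_M|^2\le C|f|^2$ for all $f$;
\item[(c)] $|F_M(\lambda)|\le C|\lambda|^M$.
\end{itemize}
If $b>0$, then in addition
\begin{itemize}
\item[(d)] $\sup_{|\lambda|<1}|F_1(\lambda)|\le1+o(1)$ as $M\to\infty$;
\item[(e)] $\sum_{n\ge0}|(T^nf)_1|^2\le Ce^{-\eta_0R/2}|f|^2$ whenever $\Pi_Rf=0$, with $C$ independent of $R$;
\item[(f)] $\lim_{m\to\infty}\limsup_{M\to\infty}\|T^m\Pi_R\|=0$ for every $R$.
\end{itemize}
\end{lemma}

\begin{proof}
Estimate \eqref{eq:W2} with $v_0=0$ gives $\|T\|\le1$, and summing it over time gives (b). Summing \eqref{eq:W2} for zero initial data and arbitrary controls gives (a).

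(c) For $\lambda\ne0$, the vector $v=(F_j(\lambda))_j$ with $v_0=1$ satisfies $v^+=v/\lambda$. The left side of \eqref{eq:W2} is then nonnegative, so $|F_M(\lambda)|\le C$. Since $T$ is tridiagonal, $F_M$ vanishes to order $M$ at $0$. Now apply the maximum principle to $F_M(\lambda)/\lambda^M$.

(d) By \eqref{eq:cfl}, $|\phi|\le1$ on the unit circle. For $|z|>1$ the equation $\phi(r)=z$ thus has no root on this circle. It has a root inside the circle for large $|z|$, and hence for all $|z|>1$. The roots depend uniformly continuously on $z$ in compact sets, and $\zeta(\eta)\to1$. So $\phi(r)=\zeta(\eta)^{1/2}/\lambda$ has a root with $|r|\le1+o(1)$, uniformly in $0<|\lambda|<1$. The scaled mode $v_j=e^{-\eta j/2}X_j(r)$ satisfies $v=\lambda(Tv+v_0B)$, which means $v_1=v_0F_1(\lambda)$. By \eqref{eq:modes},
\[
X_0=1+\frac{1-r}{1-sr}\,sr\,(sr^2)^M,\qquad X_1=r+\frac{1-r}{1-sr}(sr^2)^M .
\]
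As $|s|<1$, we get $F_1(\lambda)=r+o(1)$ uniformly.

(e) Let $w^n$ be the unscaled solution with zero control and $w_j^0=e^{\eta j/2}f_j$. Summing \eqref{eq:W2} with the parameter $\eta_0$ in place of $\eta$ gives
\[
\sum_n\zeta(\eta_0)^{-n}|w_1^n|^2\le C\sum_{j>R}e^{-(\eta_0-\eta)j}|f_j|^2 .
\]
The claim follows from $|(T^nf)_1|^2\le\zeta(\eta)^{-n}|w_1^n|^2$ and $\zeta(\eta)\ge\zeta(\eta_0)$.

(f) Let $A$ be the unscaled sweep on $\ell^2(\{1,2,\dots\})$ with $w_0=0$. For fixed $m$ and $R$ we have $\|T^m\Pi_R\|\to\|A^m\Pi_R\|$. So it suffices to show that $A^m\to0$ strongly. From \eqref{eq:defect}, \eqref{eq:gap} and \eqref{eq:sbp} with $\rho=1$ we get
\[
|Aw|^2\le|w|^2-\alpha b\,|E|^2,\qquad|(I-A)w|^2\le\nu^2|D|^2\le\nu^2|w|\,|E| .
\]
Along any orbit $A^mg$, the first inequality forces $|E|\to0$. The second then gives $A^m(I-A)g\to0$. If $Aw=w$, then $E=0$, hence $D=0$ and $w=0$. A contraction and its adjoint have the same fixed vectors, so the range of $I-A$ is dense. This proves the claim.
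\end{proof}

\subsection{Multi--dimensional analysis: growing solutions}\label{sec:growth}

\begin{proof}[Proof of Theorem \ref{thm:growth}]
The proof has four parts. We first find a steady solution on an infinite corner that emits more energy than it receives. We then turn it into a growing solution on the box.

\textbf{Part I.} Fix a direction $l\ne k$, with $l=1$ if $k\ge2$. In case (A) put $\mI=\{k\}$. In case (B) put $\mI=\{k,m\}$ with some $m\notin\{k,l\}$. Let $\mA=\mI\cup\{l\}$. For the moment we perform only the sweeps in the directions of $\mA$, on the lattice
\[
\{(j_i)_{i\in\mA}:\ j_i\ge1\text{ for }i\in\mI,\ j_l\le0\}.
\]
It has inflow ghost cells at $j_i=0$ for $i\in\mI$, and outflow ghost cells at $j_l=1$.

Let $f(\xi)=\sum_tc_te^{-t\cdot\xi}$ be a finite real sum with exponents $t\in(0,\infty)^{\mI}$. Take $\ep>0$ small, and then $z\ge1$ close to $1$. For each exponent $t$ define
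\[
z_i=e^{\ep t_i}>1\quad(i\in\mI),\qquad z_l=z\exp\Big(-\ep\sum_{i\in\mI}t_i\Big)<1 ,
\]
and let $r_i$ be the root \eqref{eq:root} that belongs to $z_i$ in direction $i$. Then $0<r_i<1$ for $i\in\mI$, while $r_l>1$ and $|s_lr_l|<1$. The grid function
\begin{equation}\label{eq:W}
W_j=\sum_tc_t\,Y_{j_l}(r_l)\prod_{i\in\mI}r_i^{j_i}
\end{equation}
therefore decays exponentially away from the corner.

In each sweep we take as control the values of the current sum of modes in the inflow ghost cells. Sweep $i$ then multiplies each term by its factor $z_i$. Since $\prod_{i\in\mA}z_i=z$ for every $t$, we obtain a solution $w^n=z^nW$.

For the first time step, let
\[
J_-=\sum_{i\in\mI}\nu_i|u^{0,i}|^2,\qquad J_+=\nu_l|y^{0,l}|^2 .
\]
Both are finite combinations of convergent geometric series and depend continuously on $z$.

\textbf{Part II.} Let $z=1$. The $\ell^2$--norm is unchanged after one step. By \eqref{eq:defect}, $J_+-J_-$ is therefore the sum of the terms $\mD$ over all sweeps and all grid lines. We compute its leading order as $\ep\to0$.

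Consider two terms of \eqref{eq:W}, and write $\mD(\cdot,\cdot)$ for the symmetric bilinear form of $\mD$. In a direction $i\in\mI$ their factors are $r^j$ and $(r')^j$. By \eqref{eq:root}, $r=e^{-\ep\tau+O(\ep^2)}$ with $\tau=t_i/\nu_i$, and similarly for $r'$. Summing geometric series gives
\[
\ep\sum_{j\ge1}(rr')^j\to\frac1{\tau+\tau'},\qquad
\ep^{-1}\mD\big(r^j,(r')^j\big)\to\beta_i(\tau+\tau')-(q_i-\nu_i^2)\frac{\tau\tau'}{\tau+\tau'} .
\]

In direction $l$ we have $r=e^{\ep\tau+O(\ep^2)}$ with $\tau=\sum_it_i/\nu_l$. The second term of $Y(r)$ is $O(\ep)$ in $\ell^1$, and the differences of the first term are $O(\ep)$ in $\ell^\infty$. The second term thus changes $\sum_jY_j(r)Y_j(r')$ by $O(\ep)$ and $\mD$ by $O(\ep^2)$. So the same two limits hold, without the boundary term $\beta_i(\tau+\tau')$.

These limits are integrals of products of exponentials. To collect them, define
\[
F(x)=f(\xi),\quad\xi_i=\frac{x_i}{\nu_i}-\frac{x_l}{\nu_l}\quad(i\in\mI),\qquad\text{on }\mathcal O=\{x_i>0\text{ for }i\in\mI,\ x_l<0\}.
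\]
The factors $z_i$ produced by earlier sweeps tend to $1$. By bilinearity,
\begin{equation}\label{eq:Q}
\lim_{\ep\to0}\ep^{|\mA|-2}(J_+-J_-)=Q:=-\sum_{i\in\mI}\beta_i\int_{\partial\mathcal O\cap\{x_i=0\}}\partial_{x_i}(F^2)-\sum_{i\in\mA}(q_i-\nu_i^2)\int_{\mathcal O}(\partial_{x_i}F)^2 .
\end{equation}

\textbf{Part III.} We choose $f$ such that $Q>0$. In case (A), $f$ depends on one variable, and \eqref{eq:Q} becomes
\[
\frac{Q}{\nu_k\nu_l}=\frac{\beta_k}{\nu_k^2}f(0)^2-\Big(\frac{q_k-\nu_k^2}{\nu_k^2}+\frac{q_l-\nu_l^2}{\nu_l^2}\Big)\int_0^\infty\xi f'(\xi)^2\,d\xi .
\]
Take $f(\xi)=\frac1P\sum_{p=1}^Pe^{-2^p\xi}$. Then $f(0)=1$ and
\[
\int_0^\infty\xi f'(\xi)^2\,d\xi=\frac1{P^2}\sum_{p,p'}\frac{2^{p+p'}}{(2^p+2^{p'})^2}\le\frac1{P^2}\sum_{p,p'}2^{-|p-p'|}\le\frac3P .
\]
Since $\beta_k>0$, we have $Q>0$ for large $P$.

In case (B) the second sum in \eqref{eq:Q} vanishes. The coordinates $(\xi_k,\xi_m)$ map the face $x_k=0$ onto $\{0<\xi_k<\xi_m\}$, with surface element $\nu_m\nu_l\,d\xi_k\,d\xi_m$. Hence
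\[
\int_{\partial\mathcal O\cap\{x_k=0\}}\partial_{x_k}(F^2)=\frac{\nu_m\nu_l}{\nu_k}\int_0^\infty\big(f(\xi,\xi)^2-f(0,\xi)^2\big)\,d\xi ,
\]
and likewise with $k$ and $m$ exchanged. Take $f(\xi_k,\xi_m)=g(\xi_k)g(\xi_m)$ with $g(\xi)=e^{-\xi}-e^{-2\xi}$. As $g(0)=0$,
\[
Q=-\nu_k\nu_m\nu_l\Big(\frac{\beta_k}{\nu_k^2}+\frac{\beta_m}{\nu_m^2}\Big)\int_0^\infty g(\xi)^4\,d\xi .
\]
This is positive, because $\beta_i=-\nu_i(1-\nu_i)/2\le0$ for all $i$ and $\beta_k<0$.

In both cases we now fix $\ep$ such that $J_+>J_-$ at $z=1$. We choose $0<\theta_0<\theta<1$ with
\begin{equation}\label{eq:J}
J_-<\theta_0^2J_+ .
\end{equation}
By continuity we can fix $z>1$ such that \eqref{eq:J} still holds and $z\theta<1$. None of these choices depends on $N$.

\textbf{Part IV.} We pass to the box. In \eqref{eq:W}, replace $r_i^{j_i}$ by $X_{j_i}(r_i)$ for $i\in\mI$, and $Y_{j_l}$ by $Y_{j_l-M_l}$. Extend the result constantly in the directions outside $\mA$. The corresponding sweeps then act as the identity. With the inflow ghost values as controls, we obtain an exact solution $w^n=z^nw^0$ of \eqref{eq:scheme}--\eqref{eq:bc}, with $u^n=z^nu^0$ and $y^n=z^ny^0$.

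For $0<r<1$ we have $|X_j(r)|\le Cr^j$ uniformly in $M$, and $X_j(r)\to r^j$ as $M\to\infty$. All values in the first time step are therefore bounded by
\begin{equation}\label{eq:loc}
C\exp\Big(-c\sum_{i\in\mI}j_i-c(M_l-j_l)\Big).
\end{equation}
So the solution concentrates at the set $\Sigma=\{x\in\overline\Omega:\ x_i=0\text{ for }i\in\mI,\ x_l=\ell_l\}$. Let $\overline\mE>0$ be the mean of $\mE$ over $\Sigma$, and let $\Lambda=\frac{|V|}{\dt}\prod_{i\notin\mA}M_i$.

The area of a cell face in direction $i$, multiplied by $a_i$, equals $\nu_i|V|/\dt$. By \eqref{eq:loc}, the face $\Gamma_l^-$ contributes an exponentially small amount to $\Lambda^{-1}\|u^0\|_-^2$. Each face $\Gamma_i^-$ with $i\notin\mA$ contributes $O(1/M_i)$. Dominated convergence on the remaining faces gives
\[
\Lambda^{-1}\|u^0\|_-^2\to\overline\mE J_-,\qquad\Lambda^{-1}\|y^0\mathbf 1_{\Gamma_l^+}\|_+^2\to\overline\mE J_+>0\qquad(N\to\infty).
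\]
By \eqref{eq:J}, for large $N$ we have $\|u^n\|_-\le\theta_0\|y^n\mathbf 1_{\Gamma_l^+}\|_+$ for all $n$. Also $w^0\ne0$ for large $N$, since it converges pointwise to $W$, whose terms are linearly independent. This proves the first assertion.

Finally, divide $u^0$ and $y^0\mathbf 1_{\Gamma_l^+}$ by the norm of the latter. By \eqref{eq:loc}, both quotients tend to zero in $L^2$ outside any neighborhood of $\Sigma$, and hence weakly. Lemma~\ref{la:K}, applied with this same sequence for every $i$, provides $K$.
\end{proof}

\subsection{Multi--dimensional analysis: decay}\label{sec:decay}

The last term in \eqref{eq:W1} has no sign at a fixed time. Lemma~\ref{la:ops}(d) shows that it is harmless after summation over time, as long as only one inflow face is active. In two dimensions the two faces interact only near their common corner, and the scheme dissipates whatever is injected there.

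We shall use von Neumann's inequality \cite{vN}: if $F$ is bounded and holomorphic in the unit disc and $\|S\|<1$ on a Hilbert space, then $\|F(S)\|\le\sup|F|$.

\begin{proof}[Proof of Theorem \ref{thm:decay}]
\textbf{Part I.} We rescale the solution. Choose $\delta>0$ and $\theta_1<1$ with $\theta^2(\min\mE)^{-\delta}<\theta_1^2$. Put $\eta_k=(1+\delta)C_L\dx_k/(da_k)$. Let $b_k$, $\zeta_k$, $T_k$, $B_k$ and $F_{k,j}$ be the objects of Sect.~\ref{sec:1d} for direction $k$ and the parameter $\eta_k$. For large $N$,
\[
Z:=\zeta_1\cdots\zeta_d=1-(1+\delta)C_L\dt+O(\dt^2)\le e^{-C_L\dt}.
\]
Define $v_j^{n,k}=(Z^n\zeta_1\cdots\zeta_k)^{-1/2}e^{-\eta\cdot j/2}w_j^{n,k}$ and $v^n=v^{n,0}$. Denote the values of $v^{n,k-1}$ at $j_k=0$, $j_k=1$ and $j_k=M_k$ by $\hat u^{n,k}$, $p^{n,k}$ and $\hat y^{n,k}$. Write $|\hat u|_\nu^2=\sum_k\nu_k|\hat u^k|^2$, and similarly for $\hat y$.

On cell $j$ we have $e^{-\eta\cdot j}=\mE^{1+\delta}(1+O(\dt))$. Since $(\min\mE)^\delta\le\mE^\delta\le1$, a solution with gain $\theta$ satisfies, for large $N$,
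\begin{equation}\label{eq:scaledgain}
|\hat u^n|_\nu\le\theta_1|\hat y^n|_\nu .
\end{equation}
Moreover, $\mL^n$ is comparable to $Z^n|v^n|^2|V|$. It therefore suffices to prove $|v^n|\le C|v^0|$.

If all $b_k$ vanish, we sum \eqref{eq:W1} over all lines and sweeps. This gives
\[
|v^{n+1}|^2-|v^n|^2\le(1+o(1))|\hat u^n|_\nu^2-(1-o(1))|\hat y^n|_\nu^2\le0
\]
for large $N$, which settles the upwind case. From now on $d=2$.

\textbf{Part II.} We describe the transfer function. For $0<|\lambda|<1$, the control $\lambda^{-n}\hat u$ has exactly one response of the form $v^n=\lambda^{-n}v$, because $\|T_1\otimes T_2\|\le1$. Let $p^k$ and $\hat y=G(\lambda)\hat u$ be its traces at $n=0$. The matrix $G$ is holomorphic in the unit disc, and its Taylor coefficients form the impulse response.

Let $\{k,l\}=\{1,2\}$, $\hat u^k=f$ and $\hat u^l=0$. Expanding $(I-\lambda T_1\otimes T_2)^{-1}$ shows that the states entering sweep $k$ and sweep $l$ are, respectively,
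\[
\sum_{n\ge0}\lambda^{n+1}\,T_k^nB_k\otimes T_l^{n+1}f\qquad\text{and}\qquad\lambda^{k-1}\sum_{n\ge0}\lambda^n\,T_k^nB_k\otimes T_l^nf .
\]
We take traces and use Lemma~\ref{la:ops}(a) for the second state:
\begin{align}
p^k&=F_{k,1}(\lambda T_l)f,&\hat y^k&=F_{k,M_k}(\lambda T_l)f,\label{eq:own}\\
|p^l|^2&\le C\sum_n|(T_l^nf)_1|^2,&|\hat y^l|^2&\le C\sum_n|(T_l^nf)_{M_l}|^2 .\label{eq:cross}
\end{align}

\textbf{Part III.} We show that $g_N:=\sup_{|\lambda|<1}\|G(\lambda)\|$, taken in the norm $|\cdot|_\nu$, satisfies
\begin{equation}\label{eq:g}
\limsup_{N\to\infty}g_N\le1 .
\end{equation}
Fix $R$ and split $\hat u=\hat u_{\rm near}+\hat u_{\rm far}$. Here $\hat u^k_{\rm near}=\Pi_R\hat u^k$ if $b_l>0$, and $\hat u^k_{\rm near}=0$ if $b_l=0$. Below, $C$ and $c$ do not depend on $R$ or $m$, and all estimates are uniform in $\lambda$.

First let $\hat u=\hat u_{\rm far}$. If $b_k>0$, then $\Pi_R\hat u^l=0$. We estimate the contribution of $\hat u^k$ to $p^k$ by \eqref{eq:own}, Lemma~\ref{la:ops}(d) and von Neumann's inequality. For the contribution of $\hat u^l$ we use \eqref{eq:cross}, with $k$ and $l$ exchanged, and Lemma~\ref{la:ops}(e). This gives
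\[
|p^k|\le(1+o(1))|\hat u^k|+Ce^{-cR}|\hat u^l| .
\]
Summing \eqref{eq:W1} over all lines and both sweeps, we obtain
\[
0\le(|\lambda|^{-2}-1)|v|^2\le\big(1+Ce^{-cR}+o(1)\big)|\hat u|_\nu^2-(1-o(1))|\hat y|_\nu^2 .
\]

Next let $f=\hat u^k_{\rm near}$ with $b_l>0$. Fix $m$, and let $M_1,M_2>R+m$. By Lemma~\ref{la:ops}(c), $F_{k,M_k}(\lambda)/\lambda^m$ is holomorphic and bounded by $C$. So \eqref{eq:own} and von Neumann's inequality give $|\hat y^k|\le C|T_l^mf|$. Since $T_l$ is tridiagonal, $(T_l^nf)_{M_l}=0$ for $n<m$. So \eqref{eq:cross} and Lemma~\ref{la:ops}(b), applied to $T_l^mf$, give $|\hat y^l|\le C|T_l^mf|$.

Altogether,
\[
\limsup_{N\to\infty}g_N\le(1+Ce^{-cR})^{1/2}+C\sum_{l:\,b_l>0}\limsup_{N\to\infty}\|T_l^m\Pi_R\| .
\]
We let $m\to\infty$, use Lemma~\ref{la:ops}(f), and then let $R\to\infty$. This proves \eqref{eq:g}.

\textbf{Part IV.} We conclude by the small gain argument. Fix $n$, and put $\|\hat u\|^2=\sum_{i<n}|\hat u^i|_\nu^2$ and likewise for $\hat y$. By Parseval's identity and causality, the response to $\hat u$ with zero initial data has outflow of norm at most $g_N\|\hat u\|$. By \eqref{eq:W2}, the response to $v^0$ with zero control has outflow of norm at most $\sqrt2\,|v^0|$. Thus \eqref{eq:scaledgain} gives
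\[
\|\hat u\|\le\theta_1\|\hat y\|\le\theta_1g_N\|\hat u\|+\sqrt2\,|v^0| .
\]
By \eqref{eq:g}, $\theta_1g_N\le(1+\theta_1)/2$ for large $N$, so $\|\hat u\|\le C|v^0|$. Summing \eqref{eq:W2} once more, we arrive at $|v^n|^2\le|v^0|^2+C\|\hat u\|^2\le C|v^0|^2$.
\end{proof}

\section{An explicit example}

The feedback of Theorem~\ref{thm:growth} is adapted to the scheme. For the Lax--Friedrichs scheme and a flow close to a coordinate direction, a simple pointwise law already causes growth, and its gain can be arbitrarily small.

\textbf{Configuration.} Let $\Omega=(0,1)^2$, $M_1=M_2=N$ and $0<\theta<1$. We set $u=0$ on the left face. The outflow on the right face is reflected onto the bottom face:
\begin{equation}\label{eq:mirror}
u(t,1-\xi,0)=\kappa(\xi)\,w(t,1,\xi),\qquad\kappa(\xi)=\theta\sqrt{\frac{a_1\mE(1,\xi)}{a_2\mE(1-\xi,0)}},\qquad0<\xi<1 .
\end{equation}
This linear feedback has norm $\theta$, and its discretization $u^n=P_NKy^n$ is explicit. The exact solution decays at rate $C_L$. By Theorem~\ref{thm:decay}, so do the upwind and Lax--Wendroff solutions on fine meshes.

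\begin{proposition}
Let $q_1=q_2=1$ and $\theta^2a_1\ge4a_2$. For all large $N$ and all nonnegative initial data, the scheme with the feedback \eqref{eq:mirror} satisfies
\[
w^n_{(N,1)}\ge(1+\nu_2/2)^n\,w^0_{(N,1)} .
\]
In particular, for $w^0\equiv1$ and every fixed $t>0$ we have $\mL^{\lceil t/\dt\rceil}\to\infty$ as $N\to\infty$.
\end{proposition}

\begin{proof}
All coefficients of the scheme and of the feedback are nonnegative, so the solution stays nonnegative. The ghost value below the cell $(N,1)$ is $\kappa_Nw^n_{(N,1)}$, where $\kappa_N$ is a weighted mean of $\kappa$ over $(0,1/N)$. Hence
\[
w^{n+1}_{(N,1)}\ge\alpha_2\kappa_N\,w^n_{(N,1)}=\frac{1+\nu_2}2\,\kappa_N\,w^n_{(N,1)} .
\]
Since $\kappa_N\to\theta\sqrt{a_1/a_2}\ge2$, the first claim follows. For $w^0\equiv1$ it gives $\mL^n\ge cN^{-2}(1+\nu_2/2)^{2n}$, and $1/\dt$ is proportional to $N$.
\end{proof}

For instance, one may take $(a_1,a_2)=(16,1)$ and $\theta=1/2$. On square meshes, no positive gain is safe for the Lax--Friedrichs scheme in all flow directions.

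\section{Outlook}

The integral condition of the continuous theory allows feedback loops of arbitrarily short duration where inflow and outflow faces meet. Such loops amplify the energy error of the numerical inflow condition. For the split 3--point schemes in two dimensions, the sign of $q_k-\nu_k$ decides between decay at the continuous rate and growth at a rate of order $1/\dt$.

Three cases are not settled here. The first is the limit gain $\theta=1$ in Theorem~\ref{thm:decay}. The second is $d\ge3$ with $q_k\le\nu_k$ for all $k$, apart from the upwind and Lax--Wendroff schemes. There the two sums in \eqref{eq:Q} compete. The third is the exact critical gain for $q_k>\nu_k$ and for the viscous problem.

\begin{thebibliography}{99}

\bibitem{BH} M.~K. Banda and M. Herty, \emph{Numerical discretization of stabilization problems with boundary controls for systems of hyperbolic conservation laws}, Math. Control Relat. Fields, 3 (2013), pp.~121--142.

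\bibitem{BW} M.~K. Banda and G.~Y. Weldegiyorgis, \emph{The effect of artificial viscosity on numerical boundary feedback control of linear hyperbolic systems}, arXiv:2006.02484.

\bibitem{BC} G. Bastin and J.-M. Coron, \emph{Stability and Boundary Stabilization of 1-D Hyperbolic Systems}, Birkh\"auser, 2016.

\bibitem{BCH} G. Bastin, J.-M. Coron and A. Hayat, \emph{Diffusion and robustness of boundary feedback stabilization of hyperbolic systems}, Math. Control Signals Systems, doi:10.1007/s00498-022-00335-0; arXiv:2212.04879.

\bibitem{BeC} A. Benoit and J.-F. Coulombel, \emph{The Neumann boundary condition for the two-dimensional Lax--Wendroff scheme}, arXiv:2210.05352.

\bibitem{BCF} R. Bonnet-Eymard, J.-F. Coulombel and G. Faye, \emph{Amplification of numerical wave packets for transport equations with two boundaries}, arXiv:2504.00667.

\bibitem{CL} J.-F. Coulombel and F. Lagouti\`ere, \emph{The Neumann numerical boundary condition for transport equations}, arXiv:1811.02229.

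\bibitem{GS} S. G\"ottlich and P. Schillen, \emph{Numerical discretization of boundary control problems for systems of balance laws: feedback stabilization}, Eur. J. Control, 35 (2017), pp.~11--18.

\bibitem{GMWZ} O. Gu\`es, G. M\'etivier, M. Williams and K. Zumbrun, \emph{Viscous boundary value problems for symmetric systems with variable multiplicities}, arXiv:math/0607065.

\bibitem{Gu} P. Gurevich, \emph{On nonexistence of Feller semigroups in the nontransversal case}, arXiv:1406.6190.

\bibitem{HLP} G.~H. Hardy, J.~E. Littlewood and G. P\'olya, \emph{Inequalities}, 2nd ed., Cambridge University Press, 1952.

\bibitem{HHMT} M. Herty, K. Hinzmann, S. M\"uller and F. Thein, \emph{Numerical boundary control of multi-dimensional hyperbolic equations}, arXiv:2410.21890.

\bibitem{HT} M. Herty and F. Thein, \emph{Stabilization of a multi-dimensional system of hyperbolic balance laws}, arXiv:2207.12006.

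\bibitem{vN} J. von Neumann, \emph{Eine Spektraltheorie f\"ur allgemeine Operatoren eines unit\"aren Raumes}, Math. Nachr., 4 (1951), pp.~258--281.

\bibitem{Os} S. Osher, \emph{Initial-boundary value problems for hyperbolic systems in regions with corners. I}, Trans. Amer. Math. Soc., 176 (1973).

\bibitem{Si} B. Simon, \emph{The bound state of weakly coupled Schr\"odinger operators in one and two dimensions}, Ann. Physics, 97 (1976), pp.~279--288.

\bibitem{YY} H. Yang and W.-A. Yong, \emph{Numerical boundary control of multi-dimensional discrete-velocity kinetic models}, arXiv:2510.17246.

\end{thebibliography}

\end{document}
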